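# Contract Scheduling with Multiple Advice at Every Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Contract scheduling turns an algorithm that must know its running time in advance into one that can be interrupted. We study the setting in which the scheduler receives $k$ candidate interruption times. For general $k$, the best consistency was known only for one problem, one processor and the smallest possible robustness. We determine, up to constant factors, how far the consistency can be pushed below the optimal acceleration ratio $r^*$, for every $k$, every robustness $r^*+\rho$, and any fixed numbers of problems and processors. This gain has three regimes, of orders $1/k$, $\rho^{1/4}k^{-1/2}$ and $k^{-2/3}$. Thus a vanishing sacrifice in robustness multiplies the value of the advice by an unbounded factor. The same law governs searching on a line or a star. We also find the exact consistency at robustness $r^*$ for all numbers of problems and processors, and the leading constant of the gain at every fixed larger robustness for one problem and one processor.

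## 1 Introduction

A real-time system may be asked for its answer at a moment it does not control. Many of the algorithms available to it are *contract* algorithms: they receive a time budget as input, and may return nothing useful until that budget is spent. The standard remedy, due to [Russell and Zilberstein, 1991], is to run such an algorithm repeatedly with growing budgets. Each run is called a contract, and the plan of all runs is a *schedule*.

In the general form of the problem, $m$ identical processors work on $n$ problem instances, any of which may be queried. Let $\ell(X,T)$ be the largest $\ell$ such that, by time $T$, schedule $X$ has completed a contract of length at least $\ell$ for every problem. The *acceleration ratio* of $X$ is $\sup_T T/\ell(X,T)$. Its smallest possible value is

$$r^*=\Big(1+\frac nm\Big)\Big(1+\frac mn\Big)^{n/m},$$

which is attained by contracts of exponentially growing lengths [Bernstein et al., 2003; López-Ortiz et al., 2014]. For $n=m=1$, this is the doubling schedule, and $r^*=4$.

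### 1.1 Contract scheduling with multiple predictions

Suppose that the scheduler is given a set $P$ of $k$ predicted interruption times. The *consistency* of a schedule is its worst ratio at the times in $P$, and its *robustness* is its acceleration ratio. Let $C(k,r)$ be the best consistency that can be guaranteed for all such sets with robustness at most $r$. We call $r^*-C(k,r)$ the *gain* of the advice.

For $n=m=1$, two boundary cases are known. [Angelopoulos and Kamali, 2023] solved the case $k=1$. [Angelopoulos et al., 2024] introduced the model with $k$ predictions and proved that $C(k,4)=2^{2-1/k}$, a gain of order $1/k$. They proposed several problems, several processors, and line and star search as directions for future work.

Their analysis uses the fact that a 4-robust schedule is a doubling schedule, so that only its scale remains to be chosen. As soon as $r>4$, every contract can be adjusted separately, and this argument no longer describes what is achievable.

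### 1.2 Contribution

Our main result (Theorem 2) gives the order of the gain along the whole consistency-robustness tradeoff. For all $k\ge1$ and $\rho\in[0,\infty]$, we show that $r^*-C(k,r^*+\rho)=\Theta(\Gamma(k,\rho))$, where

$$\Gamma(k,\rho)=\begin{cases}1/k&\text{if }\rho\le k^{-2},\\ \rho^{1/4}k^{-1/2}&\text{if }k^{-2}\le\rho\le k^{-2/3},\\ k^{-2/3}&\text{if }\rho\ge k^{-2/3}.\end{cases}$$

The hidden constants depend only on $n$ and $m$. Hence insisting on optimal robustness forfeits a factor of order $k^{1/3}$ in the gain. Relaxing the robustness by only $k^{-2/3}$ recovers this factor, and dropping the requirement altogether yields at most a further constant factor.

The upper bound on the consistency comes from a simple algorithm whose contracts grow at a slowly decreasing rate. The lower bound holds for arbitrary schedules, with no assumption on how contracts are assigned to problems or processors. Both bounds carry over to line and star search with $k$ predicted target positions (Corollary 6).

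We then sharpen the two ends of the tradeoff. At optimal robustness, we obtain for all $n$, $m$ and $k$ the exact value (Theorem 7)

$$C(k,r^*)=r^*\,(1+m/n)^{-\gcd(n,m)/(mk)}.$$

For $n=m=1$ and every fixed $r>4$, we show that the gain is $(1+o(1))(8\pi\ln2/k)^{2/3}$ (Theorem 8).

### 1.3 Other related work

Multiple predictions have been studied for ski rental [Gollapudi and Panigrahi, 2019] and for matching and scheduling [Dinitz et al., 2022], among other problems. For online bidding [Chrobak et al., 2008], which is closely related to the case $n=m=1$, [Angelopoulos and Simon, 2025] compute Pareto-optimal strategies for a predicted distribution. Randomized tradeoffs with a single prediction are studied in [Degryse et al., 2026; Zaakour et al., 2026].

The closest work beyond [Angelopoulos et al., 2024] is [Meng, 2026], which analyzes bidding over $k$ known thresholds in the course of a study of multislope ski rental. This bidding problem is our case $n=m=1$, $r=\infty$. Geometrically spaced thresholds are used there to bound the gain by $12.71\,k^{-2/3}$, while the strategies given there gain order $1/k$. We use geometric sets as well in Section 3.2.

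Three ideas in our proofs have precedents. Counting execution intervals and intervals of validity on a logarithmic time axis appears in [Guo et al., 2026], for average ratios. Lemma 4 is inspired by the discrete Aleksandrov maximum principle [Kuo and Trudinger, 1990]. Lemma 9 is a discrete form of the sliding method [Berestycki and Nirenberg, 1991]. The proofs below do not rely on results from these works.

## 2 Preliminaries

A contract has a problem, a processor and an execution interval. Contracts on the same processor do not overlap. As in [Angelopoulos et al., 2024], a schedule may start with infinitely many tiny contracts. We assume that only finitely many contracts finish in any compact subinterval of $(0,\infty)$.

A schedule $X$ is *$r$-robust* if $T\le r\,\ell(X,T)$ for all $T>0$, with no requirement if $r=\infty$. It is *$c$-consistent* for $P$ if $\tau\le c\,\ell(X,\tau)$ for all $\tau\in P$. Thus

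$$C(k,r)=\sup_{1\le|P|\le k}\ \inf_{X\ r\text{-robust}}\ \max_{\tau\in P}\frac{\tau}{\ell(X,\tau)}.$$

All ratios are invariant under rescaling time. We write $\tau_{\min}$ and $\tau_{\max}$ for the extreme elements of $P$.

A positive sequence $(x_i)_{i\in\mathbb Z}$ with $\sum_{i\le0}x_i<\infty$ and $\lim_{i\to\infty}x_i=\infty$ defines a *cyclic* schedule. Contract $i$ has length $x_i$, serves problem $i\bmod n$, and runs on processor $i\bmod m$, with no idle time. It finishes at time $S_i=\sum_{l\ge0}x_{i-lm}$.

**Proposition 1.** *A cyclic schedule is $r$-robust and $c$-consistent for $P$ if, for all $i$,*

$$S_{i+n}\le r x_i,\tag{R}$$

$$\text{no }\tau\in P\text{ satisfies }\ cx_i<\tau<S_{i+n}.\tag{C}$$

*Proof.* Fix a problem and a time $T$, and let $i$ be the largest index of a contract for this problem with $S_i\le T$. Then $T<S_{i+n}$. Hence $T\le rx_i$, and $T\le cx_i$ if $T\in P$. ∎

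For the *exponential* schedule $x_i=\lambda e^{\beta i}$ with $\beta>0$, the ratio $S_{i+n}/x_i$ equals

$$R(\beta)=\sum_{l\ge0}e^{\beta(n-lm)}=\frac{e^{n\beta}}{1-e^{-m\beta}}.$$

The function $R$ attains its minimum $r^*$ at $\beta^*=\frac1m\ln(1+\frac mn)$. The second derivative of $\ln R$ is bounded below by a positive constant on every bounded subinterval of $(0,\infty)$.

## 3 The consistency-robustness tradeoff

In this section, all unspecified constants depend only on $n$ and $m$.

**Theorem 2.** *For all $n,m\ge1$ there are constants $\kappa_1,\kappa_2>0$ such that, for all $k\ge1$ and $\rho\in[0,\infty]$,*

$$\kappa_1\,\Gamma(k,\rho)\ \le\ r^*-C(k,r^*+\rho)\ \le\ \kappa_2\,\Gamma(k,\rho).$$

### 3.1 Upper bound on the consistency

Exponential schedules do not suffice, whatever their base. To see this, take $n=m=1$ and $k\ge2$ geometrically spaced predictions from $1$ to $4$. A schedule of consistency below 4 completes a contract at some time $T\in(1,4]$. If the schedule is exponential, its previous contract has length at most $T/4$. Its ratio at the last prediction before $T$ is then at least $4^{1-1/(k-1)}=4-O(1/k)$.

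We use instead the pointwise minimum of a family of exponential schedules.

**Definition 3.** Let $1\le c<r^*$, and let $B=[\beta^*-w,\beta^*+w]$ with $0\le w<\beta^*$. Algorithm HULL maintains a function $M:B\to\mathbb R$, initially the constant $\ln(\tau_{\max}/c)$, and the cyclic schedule

$$x_i=\min_{\beta\in B}e^{M(\beta)+\beta i}.$$

As long as some pair $(i,\tau)$ violates (C), it picks one and updates

$$M(\beta)\leftarrow\max\{M(\beta),\ \ln(\tau/c)-\beta i\}\qquad\text{for all }\beta\in B.$$

The schedule satisfies (R) with $r=\max_BR$ at every stage. Indeed, if $\beta$ attains the minimum that defines $x_i$, then $x_{i+j}\le x_ie^{\beta j}$ for all $j$, so $S_{i+n}\le R(\beta)x_i$. It remains to show that the algorithm stops. The reason is that each update is small in two respects. Let $\Delta=\max_BR-c$.

**Lemma 4.** *An update increases $M$ by at most $\Delta$ at any point, and the set on which it changes $M$ has diameter at most $\Delta$.*

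*Proof.* Let $(i,\tau)$ be the violating pair and $u=\tau/c$. All quantities below are taken before the update. For every $\beta\in B$,

$$cu<S_{i+n}\le R(\beta)\,e^{M(\beta)+\beta i}.$$

Hence $\ln u-\beta i-M(\beta)<\ln(R(\beta)/c)\le\Delta$, which is the first claim.

Suppose that $M$ changes at both $\beta$ and $\beta'$, with $\beta<\beta'$. Then $x_{i+j}<ue^{\beta j}$ and $x_{i+j}<ue^{\beta'j}$ for every $j$. In the sum $S_{i+n}$, apply the first bound to the term $x_{i+n}$ and the second to all other terms. This gives

$$cu<S_{i+n}<u\big(R(\beta')-e^{n\beta'}+e^{n\beta}\big).$$

Therefore $\beta'-\beta\le e^{n\beta'}-e^{n\beta}<R(\beta')-c\le\Delta$. ∎

*Proof of the first inequality of Theorem 2.* Let $\overline M$ be the average of $M$ over $B$. By Lemma 4, an update increases $\overline M$ by at most

$$\Delta'=\Delta\cdot\min\{1,\Delta/(2w)\}.$$

If $w=0$, read $\overline M=M(\beta^*)$ and $\Delta'=\Delta$. We claim that HULL stops whenever $k\Delta'\le\beta^*/2$.

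After the update for $(i,\tau)$, we have $x_i\ge\tau/c$ forever, so no pair is used twice. No index $i\ge0$ is used, since for these $x_i\ge\tau_{\max}/c$ from the start. At any stage, let $-N$ be the smallest index used so far. At most $kN$ updates have occurred, and $\overline M\ge\ln(\tau_{\min}/c)+N\beta^*$. Thus

$$N\beta^*-\ln(\tau_{\max}/\tau_{\min})\le kN\Delta'\le N\beta^*/2.$$

So HULL stops after at most $(2k/\beta^*)\ln(\tau_{\max}/\tau_{\min})$ updates.

We now choose the parameters. Fix $K_0\ge(2/\beta^*)^2$ such that $R(\beta^*+t)\le r^*+K_0t^2$ for $|t|\le\beta^*/2$. Write $\Gamma=\Gamma(k,\rho)\le1$. For a constant $0<\kappa_1\le\min\{1,r^*-1\}$, set

$$\gamma=\kappa_1\Gamma,\qquad c=r^*-\gamma,\qquad w=\sqrt{\min\{\rho,\gamma\}/K_0}.$$

Then $\max_BR\le r^*+\rho$ and $\Delta\le2\gamma$. If $\rho\le k^{-2}$, then $k\Delta'\le2\kappa_1$. Otherwise $\Gamma=\min\{\rho^{1/4}k^{-1/2},k^{-2/3}\}$, so $k\Gamma^2\le\sqrt{\min\{\rho,\Gamma\}}$ and

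$$k\Delta'\le2k\gamma^2/w\le2\sqrt{K_0}\,\kappa_1^{3/2}.$$

For sufficiently small $\kappa_1$, both bounds are at most $\beta^*/2$. Proposition 1 completes the proof. ∎

The output has a finite description: $M$ is a maximum of finitely many affine functions, and $(x_i)$ is geometric for $i\le-N$ and for $i\ge0$.

### 3.2 Lower bound on the consistency

We work in logarithmic time $y=\ln T$, and call $e^y/\ell(X,e^y)$ the *ratio at $y$*. The next lemma limits how long a schedule can stay below $r^*$.

**Lemma 5.** *There is a constant $K$ with the following property. Let $K\le L\le W$ and $\rho,\varepsilon\in[0,1]$. If a schedule has ratio at most $r^*e^{\rho}$ on $[-3W,3W]$ and at most $r^*e^{-\varepsilon}$ on $[-L,L]$, then*

$$\varepsilon L\le K(\rho W+1/W).$$

*Proof.* The *current* contract of a problem is its longest completed one, with ties broken by earliest completion and then by processor. Let $\mathcal C$ be the set of contracts that are current at some $y\in[-2W,2W]$. In logarithmic time, such a contract runs during an interval $[t-a,t]$ and is current during $[t,t+b)$. Its length is $e^t(1-e^{-a})$, where $a=\infty$ if it starts at time $0$.

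*A single contract.* Since $t\le2W$, the contract cannot be current at $3W$ if $K$ is large. Hence $t+b\in(-2W,3W]$. Set $\xi=\varepsilon$ if $[t,t+b]\subseteq[-L,L]$, and $\xi=-\rho$ otherwise. Letting $y$ increase to $t+b$ gives

$$e^b\le r^*e^{-\xi}(1-e^{-a}).\tag{1}$$

So $b\le1+\ln r^*$ and $a\ge1/(er^*)$. As contracts on a processor do not overlap, $|\mathcal C|=O(W)$.

If $a$ exceeds $a_{\max}=(1+m\ln r^*)/n$, we truncate it to $a_{\max}$. Define

$$\sigma=na-mb-m\xi,\qquad a^*=m\beta^*,\qquad b^*=n\beta^*.$$

We claim that

$$\sigma\ge0\qquad\text{and}\qquad(a-a^*)^2+(b-b^*)^2=O(\sigma+|\xi|).\tag{2}$$

If $a$ was truncated, then (1) gives $\sigma\ge1$, and (2) holds because $a$ and $b$ are bounded. Otherwise (1) gives

$$\sigma\ge m\ln\big(R(a/m)/r^*\big)=\Omega\big((a-a^*)^2\big).$$

The bound on $b-b^*$ follows, because $m(b-b^*)=n(a-a^*)-\sigma-m\xi$ and both $\sigma$ and $\xi$ are bounded.

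*Weights.* Let $\varphi(y)=\cos^2(y/W)$ for $|y|\le\pi W/2$, and $\varphi(y)=0$ elsewhere. Then $|\varphi'|\le2\sqrt\varphi/W$, and $\varphi'$ is $(2/W^2)$-Lipschitz. With $h=(a^*+b^*)/2$, assign to each contract of $\mathcal C$ the number

$$Q=n\int_{t-a}^t\varphi(y+h)\,dy-m\int_t^{t+b}\varphi(y)\,dy.$$

Taylor expansion at $t$ yields

$$Q=\varphi(t)(m\xi+\sigma)+\varphi'(t)\Big(na\big(h-\tfrac a2\big)-\tfrac{mb^2}2\Big)+O(W^{-2}).$$

The coefficient of $\varphi'(t)$ vanishes at $(a^*,b^*)$, since $na^*=mb^*$. By (2) and the AM-GM inequality, the middle term is at most

$$O\Big(W^{-1}\sqrt{\varphi(t)(\sigma+|\xi|)}\Big)\le\tfrac12\varphi(t)(\sigma+|\xi|)+O(W^{-2})$$

in absolute value.

*Summation.* The intervals $[t,t+b)$ cover each point of the support of $\varphi$ exactly $n$ times. The intervals $[t-a,t]$ cover almost every $y$ exactly $m-\iota(y)$ times, for some $\iota(y)\ge0$. Hence $\sum_{\mathcal C}Q=-n\int\iota(y)\varphi(y+h)\,dy$. Using $|\mathcal C|=O(W)$, we obtain

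$$n\int\iota(y)\varphi(y+h)\,dy+\sum_{\mathcal C}\varphi(t)\Big(m\xi-\frac{|\xi|}2+\frac\sigma2\Big)\le O(1/W).\tag{3}$$

Since $b$ is bounded and $L\ge K$, there are $\Omega(L)$ contracts with $[t,t+b]\subseteq[-L,L]$. Each contributes at least $\frac\varepsilon2\cos^21$ to the sum. Each of the $O(W)$ others contributes at least $-2m\rho$. The lemma follows. ∎

*Proof of the second inequality of Theorem 2.* We may assume that $k$ is large, since $\Gamma\ge1/k$. Let $P$ consist of $k$ times whose logarithms are equally spaced from $-H$ to $H$, with spacing $\delta=2H/(k-1)$. A $c$-consistent schedule has ratio at most $ce^\delta$ on $[-H,H]$.

Put $\varepsilon=\min\{1,\ln(r^*/c)-\delta\}$. As $r^*-c\le r^*\ln(r^*/c)$ and $\Gamma\le k^{-2/3}$, it suffices to choose $H$ so that $\delta$ and $\varepsilon$ are at most $O(\Gamma)$. In bounding $\varepsilon$, we may assume that it is positive.

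If $\rho\ge k^{-2/3}$, take $L=W=k^{1/3}$ and $H=3W$. Lemma 5 applies with $0$ in place of $\rho$. Both $\delta$ and $\varepsilon$ are $O(k^{-2/3})$.

If $k^{-2}\le\rho\le k^{-2/3}$, take $H=L=Kk^{1/2}\rho^{1/4}$ and $W=K\rho^{-1/2}$. Then $K\le L\le W$, and the robustness is at most $r^*+\rho\le r^*e^\rho$. Lemma 5 gives $\varepsilon=O(\sqrt\rho/L)$. Both $\delta$ and $\varepsilon$ are $O(\rho^{1/4}k^{-1/2})$.

The case $\rho<k^{-2}$ follows from the case $\rho=k^{-2}$, because $C(k,r)$ is nonincreasing in $r$. ∎

### 3.3 Line and star search

A searcher explores $p\ge2$ rays with a common origin. Its strategy is a sequence of excursions, indexed by $\mathbb Z$. Excursion $i$ goes to depth $x_i$ on one ray and returns. With $S_i=\sum_{j\le i}x_j$, a target at distance $u$ that is first reached in excursion $i$ has ratio $1+2S_{i-1}/u$. Robustness is the worst ratio over all targets, and consistency is the worst ratio over $k$ predicted positions. Let $r^*=p^p/(p-1)^{p-1}$, the value for $n=p-1$ and $m=1$.

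**Corollary 6.** *For every finite $\rho\ge0$, the best consistency that can be guaranteed with robustness $1+2(r^*+\rho)$ is $1+2r^*-\Theta(\Gamma(k,\rho))$, with constants depending only on $p$.*

*Proof.* We adapt the correspondence between rays and problems of [Bernstein et al., 2003]. Let $n=p-1$, $m=1$ and $r=r^*+\rho$.

For the upper bound, run HULL with the parameters of Section 3.1 on the times $cu$, where $u$ ranges over the predicted distances. Explore ray $i\bmod p$ to depth $x_i$. If a target at distance $u$ is first reached in excursion $i+p$, then $x_i<u$. Condition (R) gives $S_{i+n}\le ru$, and (C) gives $S_{i+n}\le cu$ if $u$ is predicted.

For the lower bound, we may assume that $k\ge p$. Take any set $P$ of at most $\lfloor k/p\rfloor$ numbers, and predict these distances on every ray. Consider a strategy of robustness $1+2r$ and consistency $1+2c$. After deleting redundant excursions, every excursion reaches a new depth, and consecutive excursions use different rays.

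During each excursion, we match the $n$ problems to the $n$ other rays, starting from an arbitrary matching for excursion $0$. Consecutive matchings differ in one problem: the one matched to the ray of excursion $i+1$ moves to the ray of excursion $i$. We give this problem a contract that runs during $[S_{i-1},S_i]$.

At time $T\in[S_{i-1},S_i)$, each problem has then completed a contract as long as the explored depth $x$ of its ray. A target on that ray at distance $u>x$ has ratio greater than $1+2T/u$. Hence $T\le rx$, and $x\ge u$ whenever $T=cu$ with $u\in P$. After rescaling, the schedule is $r$-robust and $c$-consistent for $P$. The guaranteed search consistency is therefore at least $1+2C(\lfloor k/p\rfloor,r)$, and Theorem 2 applies. ∎

## 4 Optimal robustness

Inequality (3) also shows that $r^*$-robust schedules are rigid. This allows us to extend the circle argument of [Angelopoulos et al., 2024] to all $n$ and $m$.

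**Theorem 7.** *Let $d=\gcd(n,m)$. For every $k\ge1$,*

$$C(k,r^*)=r^*e^{-d\beta^*/k}=r^*(1+m/n)^{-d/(mk)}.$$

*Proof.* Let $c=r^*e^{-d\beta^*/k}$. For the upper bound, form $d$ groups of $n/d$ problems and $m/d$ processors. Each group runs the same cyclic schedule $x_i=\lambda e^{d\beta^*i}$, for which $S_{i+n/d}=r^*x_i$. Condition (C) asks that the numbers $\ln\tau$, taken modulo $d\beta^*$, avoid an open arc of length $d\beta^*/k$ whose position is set by $\lambda$. Any $k$ points on this circle leave such an arc free.

For the lower bound, take an $r^*$-robust schedule. Apply (3) with $\rho=\varepsilon=0$ and let $W\to\infty$. All terms are nonnegative, and $\varphi\to1$ pointwise. Hence every contract that is ever current has $\sigma=0$. It is not truncated, and by (2) it has $a=a^*$ and $b=b^*$. The first term of (3) shows that these contracts keep every processor busy at almost all times.

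The set $\mathcal T$ of their logarithmic completion times is thus invariant under shifts by $\pm m\beta^*$, along a processor, and by $\pm n\beta^*$, along a problem. So it is invariant under shifts by $\pm d\beta^*$, and contains some $t\in(0,d\beta^*]$. The contract that ceases to be current at $t$ was current on $[t-b^*,t)$, and has length $e^{t-b^*}(1-e^{-a^*})=e^t/r^*$.

Take $P=\{e^{jd\beta^*/k}:0\le j<k\}$. One of its elements has its logarithm in $[t-d\beta^*/k,t)\subseteq[t-b^*,t)$, and the ratio there is at least $c$. ∎

## 5 One problem and one processor

In the model of [Angelopoulos et al., 2024], we can determine the leading constant above the second threshold. It does not depend on the robustness.

**Theorem 8 (Appendix).** *Let $n=m=1$ and $k\to\infty$. If $(r-4)k^{2/3}\to\infty$, and in particular if $r\in(4,\infty]$ is fixed, then*

$$C(k,r)=4-(1+o(1))\Big(\frac{8\pi\ln2}{k}\Big)^{2/3}.$$

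The constant is $(8\pi\ln2)^{2/3}\approx6.72$. For the upper bound, we repair violations one contract at a time, and replace $\overline M$ by a potential that measures the growth of consecutive completion times. For the lower bound, we replace the geometric sets of Section 3.2 by sets whose density in logarithmic time follows one arch of $\sin^2$.

## 6 Conclusion

We determined the order of the gain from $k$ predictions at every robustness, for contract scheduling with any fixed numbers of problems and processors, and for line and star search. The behavior at optimal robustness turns out to be exceptional: it persists only while the robustness is within $O(k^{-2})$ of $r^*$.

Our proofs do not give the leading constant in the middle regime, nor for general $n$ and $m$ when $r>r^*$. We also did not optimize the dependence of $\kappa_1$ and $\kappa_2$ on $n$ and $m$. Finally, the schedule of Theorem 8 is obtained as a limit, and we claim no running time for it.

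## Appendix: Omitted proofs

We prove Theorem 8. Throughout, $n=m=1$, $\eta\in(0,1/4)$ is fixed, $c=4-\gamma$, and $\gamma\to0$. Constants may depend on $\eta$ only. We show two statements for sufficiently small $\gamma$.

**(a)** Every $P$ with $|P|\le(1-\eta)\,8\pi\ln2\cdot\gamma^{-3/2}$ admits a $c$-consistent schedule of robustness $4+O(\gamma)$.

**(b)** Some $P$ with $|P|\le(1+4\eta+o(1))\,8\pi\ln2\cdot\gamma^{-3/2}$ admits no $c$-consistent schedule.

Solving for $\gamma$ in terms of $k$ and letting $\eta\to0$ gives the theorem.

### A.1 Proof of (a)

Let $k=|P|$. For a cyclic schedule, put $\alpha_i=x_i/S_i$ and $z_i=(S_{i+1}-cx_i)/S_i$. Then

$$\alpha_{i+1}=\Phi(\alpha_i,z_i),\qquad\text{where }\Phi(\alpha,z)=1-\frac1{c\alpha+z}$$

is increasing in both arguments. Let $q(\alpha)=2(\alpha-\frac12)^2+\gamma/8$. For $\alpha=\frac12+O(\sqrt\gamma)$ and $z=O(\gamma)$, expansion gives

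$$\Phi(\alpha,z)=\alpha-q(\alpha)+z/4+O(\gamma^{3/2}).\tag{4}$$

**Step 1: a weight function.** We have $\int_{\mathbb R}(2s^2+\frac18)^{-2}ds=8\pi$. Fix a smooth function $g$, supported in some interval $[-D,D]$, with $0\le g(s)\le(2s^2+\frac18)^{-2}$ and $\int g\ge(1-\eta/2)8\pi$. Define

$$G(\alpha)=\gamma^{-3/2}\int_{-\infty}^{(\alpha-1/2)/\sqrt\gamma}g(s)\,ds.$$

Then $0\le G'\le q^{-2}$ and $|G''|=O(\gamma^{-5/2})$. Let $I$ be the interval $|\alpha-\frac12|\le2D\sqrt\gamma$. Put $\chi(\alpha)=G(\alpha+q(\alpha))-G(\alpha)$ on $I$ and $\chi=0$ elsewhere, and let $U(\alpha)=\int_0^\alpha\chi$. Then $\chi\ge0$ and $0\le U\le O(\gamma^{-1/2})$.

With $\Lambda=64D^2+2$, we claim that for $\alpha\in(0,1)$ and $z\ge0$,

$$G(\alpha)+\chi(\alpha)\le G(\Phi(\alpha,z))\qquad\text{if }z\ge\Lambda\gamma\ \text{ or }\ \alpha\notin I.\tag{5}$$

On $I$, equation (4) gives $\Phi(\alpha,\Lambda\gamma)\ge\alpha+q(\alpha)$. To the left of $I$, the left side of (5) is zero. To the right of $I$, monotonicity and (4) give $\Phi(\alpha,z)\ge\frac12+D\sqrt\gamma$, where $G$ is maximal. This proves (5).

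Set $r=4+3\Lambda\gamma$. If $S_{i+1}\ge rx_i$, then $z_i\ge3\Lambda\gamma\alpha_i$, so (5) applies to $(\alpha_i,z_i)$.

**Step 2: the construction.** Let $b_1<2<b_2$ be the roots of $b^2/(b-1)=r$. Start from the schedule with $S_i=\min\{b_1^i,b_2^i\}$. It has $S_{i+1}=rx_i$ for all $i\ne0$. Its values $\alpha_i=\frac12\pm\sqrt{1/4-1/r}$ lie to the right of $I$ for $i\le0$, and to the left of $I$ for $i>0$. Rescale $P$ so that $\tau_{\max}\le cx_i$ for all $i\ge0$.

Examine the constraints (R) for each $i$ and (C) for each $(i,\tau)$, in an order in which each appears infinitely often. When the examined constraint is violated, raise the single length $x_i$:

- in an *R-raise*, to $S_{i+1}/r$, using the value of $S_{i+1}$ before the raise;
- in a *C-raise*, to $\tau/c$.

Only negative indices undergo C-raises, and each undergoes at most $k$.

It suffices to show that there are finitely many C-raises. Indeed, after the last one there is a $\lambda$ with $x_i\le\lambda2^i$ for all $i$, and R-raises preserve this bound because $r\ge4$. The lengths therefore converge. By monotone convergence, and since each constraint is examined infinitely often, the limit satisfies (R) and (C).

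**Step 3: a potential.** Let $v(\alpha)=-\ln(1-\alpha)$ and $v_i=v(\alpha_i)=\ln(S_i/S_{i-1})$, with initial values $v_i^0$. Define

$$\Psi(t)=\int_0^1(t-v(\alpha))^+\,dG(\alpha),\qquad E=\sum_i\big(\Psi(v_i)-\Psi(v_i^0)\big).$$

After finitely many raises, this sum is finite. Terms below all raised indices are unchanged. For positive indices above them, $\alpha_i$ has only decreased, so $\Psi(v_i)=G(\alpha_i)=0$.

Perform each raise continuously. Since $\Psi'(v_i)=G(\alpha_i)$, summation by parts gives

$$E=\sum_iE_i,\qquad E_i=\int\big(G(\alpha_i)-G(\alpha_{i+1})\big)\,d\ln S_i,$$

where the integrals run over the history of the construction.

Let

$$V=\int v\,dG\ \ge\ (1-\eta/2-o(1))\,8\pi\ln2\cdot\gamma^{-3/2}.$$

We have $\Psi(t)\ge G(1)t-V$, with equality at $t=\ln b_2$. Consider a moment between two raises, and let $-N$ be the smallest index that has undergone a C-raise. The terms of $E$ with $i\le-N$ sum to at least $G(1)(\ln S_{-N}+N\ln b_2)$. Those with $-N<i\le0$ sum to at least $-N(G(1)\ln b_2-V)$. The others are nonnegative. Hence

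$$E\ge NV+G(1)\ln(\tau_{\min}/c).\tag{6}$$

**Step 4: the contribution of one index.** Divide the history of index $i$ into *periods*, starting a new period at each raise of $x_i$. Throughout a period that starts with an R-raise, $S_{i+1}\ge rx_i$, so (5) applies. The same holds in the initial period if $i\ne0$. Thus $E_i\le0$ for every $i\ne0$ that has undergone no C-raise. In the initial period of index $0$, we have $x_0\le1\le S_0$, and $G(\alpha_0)=0$ once $S_0\ge3$. Hence $E_0\le G(1)\ln3$.

For the remaining indices, note that $d\alpha_i=\omega\,d\ln S_i$, where $\omega=1-\alpha_i$ while $x_i$ is being raised and $\omega=-\alpha_i$ otherwise. Therefore

$$d\big(E_i+U(\alpha_i)\big)=J\,d\ln S_i,\qquad J=G(\alpha_i)-G(\Phi(\alpha_i,z_i))+\omega\chi(\alpha_i).$$

We have $J\le0$ whenever (5) applies. We claim that a period that starts with a C-raise contributes at most $1+O(\sqrt\gamma)$ to $\int J\,d\ln S_i$.

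Let $F$ and $Fe^p$ be the values of $S_i$ before and after this raise, and write $S_i=Fe^s$. Throughout the period,

$$S_{i+1}>\tau+S_i-F\qquad\text{and}\qquad cx_i=\tau-c(Fe^p-S_i)^+.$$

Consequently,

$$z_i\ge\zeta(s):=1-e^{-s}+c(e^{p-s}-1)^+\ge1-e^{-\max\{s,p\}}.$$

By (5), $J\le0$ unless $\max\{s,p\}\le2\Lambda\gamma$ and $\alpha_i\in I$. We may thus assume that $p\le2\Lambda\gamma$, restrict attention to $s\le2\Lambda\gamma$, and assume that $\alpha_i$ takes some value $\bar\alpha\in I$ in this range. Put $\bar q=q(\bar\alpha)$ and $\bar g=G'(\bar\alpha)\le\bar q^{-2}$.

In this range, $\alpha_i=\bar\alpha+O(\gamma)$, $\omega=\pm\frac12+O(\sqrt\gamma)$ and $\zeta(s)=s+4(p-s)^++O(\gamma^2)$. Replace $z_i$ by its lower bound $\zeta(s)$. Equation (4) and the bound on $G''$ then give

$$J\le O(\gamma^{-1/2})+\bar g\cdot\begin{cases}\frac32\bar q-p+\frac34s&\text{if }s<p,\\[2pt] \frac12\bar q-\frac14s&\text{if }s>p.\end{cases}$$

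This also holds where $\alpha_i\notin I$, because then $J\le0$ and $\bar g=0$. Wherever the period ends, its contribution is at most

$$\bar g\Big(\frac32\bar qp-\frac58p^2+\frac{(2\bar q-p)^2}8\Big)+O(\sqrt\gamma)=\bar g\Big(\bar q^2-\frac{(\bar q-p)^2}2\Big)+O(\sqrt\gamma)\le1+O(\sqrt\gamma).$$

This proves the claim. Together with the bound on $U$, it yields $E_i\le k(1+O(\sqrt\gamma))+O(\gamma^{-1/2})$.

**Step 5: conclusion.** At most $N$ indices have undergone a C-raise. Combining Step 4 with (6),

$$N\Big(V-k\big(1+O(\sqrt\gamma)\big)-O(\gamma^{-1/2})\Big)\le G(1)\ln(3c/\tau_{\min}).$$

By the assumption on $k$, the coefficient of $N$ is positive for small $\gamma$. So $N$ remains bounded, and there are finitely many C-raises. ∎

### A.2 Proof of (b)

We first give a certificate that a set of predictions is hard. We write $A(\theta^-)$ for a left limit.

**Lemma 9.** *Let $A:\mathbb R\to[0,\infty)$ be a nonzero, right-continuous step function with bounded support and finitely many jumps. Suppose that at every jump $\theta$ with $A(\theta)>0$,*

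$$A(\theta+1)+\sum_{j\le0}A\big((\theta+j)^-\big)>cA(\theta).\tag{7}$$

*Then no schedule is $c$-consistent for $P=\{cA(\theta):A(\theta)>0\}$.*

*Proof.* Suppose that $X$ is $c$-consistent. Let $x_1<\dots<x_N$ be the distinct values of $\ell(X,\tau)$ for $\tau\in P$. Put $x_i=0$ for $i\le0$, $x_i=\infty$ for $i>N$, and $S_i=\sum_{j\le i}x_j$. If $\ell(X,\tau)=x_j$, then contracts of lengths $x_1,\dots,x_j$ have all finished by time $\tau$, so $S_j\le\tau\le cx_j$. Hence, for $\tau\in P$,

$$\tau<S_{i+1}\quad\Longrightarrow\quad\tau\le cx_i.\tag{8}$$

We show that $x_i\ge A(i+s)$ for all $i\in\mathbb Z$ and $s\in\mathbb R$, which contradicts $x_0=0$. The statement holds for all sufficiently negative $s$. The vector $(A(i+s))_i$ changes only at a discrete set of values of $s$, which we treat in increasing order. At such a value, we know that $x_j\ge A((j+s)^-)$ for all $j$.

Proceed by downward induction on $i$, the case $i>N$ being trivial. If $\theta=i+s$ is not a jump, or if $A(\theta)=0$, there is nothing to prove. Otherwise, $x_{i+1}\ge A(\theta+1)$ and (7) give $S_{i+1}>cA(\theta)$. By (8), $x_i\ge A(\theta)$. ∎

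**The construction.** Let $\Theta_0=4\pi/\sqrt\gamma$, and define

$$\psi(y)=\sin^2\frac y4-\eta,\qquad f(\theta)=2^\theta\psi(\sqrt\gamma\,\theta),\qquad H(\theta)=\frac{\gamma}{4\ln2\,\big(\sin^2(\sqrt\gamma\,\theta/4)+2\eta\big)}.$$

The function $H$ is of order $\gamma$ and is $O(\gamma^{3/2})$-Lipschitz.

Call the intervals $[t,t+1)$ with $t\in\mathbb Z$ *rounds*, and group them into blocks of $\lceil\gamma^{-1/3}\rceil$ consecutive rounds. The first $\lceil\gamma^{-1/8}\rceil$ rounds of a block are *fine*, and each is divided into $\lceil\gamma^{-9/8}\rceil$ equal half-open cells. Every other round of the block is divided into $\lceil1/H(\theta_0)\rceil$ equal cells, where $\theta_0$ is the start of the block.

For $\theta\in[0,\Theta_0)$, let $A(\theta)$ be the value of $\max\{f,0\}$ at the left end of the cell containing $\theta$. Let $A=0$ elsewhere. Since $\psi<0$ near $0$ and $4\pi$, the support of $A$ is at distance $\Omega(\gamma^{-1/2})$ from $0$ and $\Theta_0$.

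**The number of predictions.** The fine rounds in $[0,\Theta_0)$ contain $O(\gamma^{-1/6-1/8-9/8})=o(\gamma^{-3/2})$ cells. Therefore

$$|P|\le(1+o(1))\int_0^{\Theta_0}\frac{d\theta}{H(\theta)}=(1+4\eta+o(1))\,8\pi\ln2\cdot\gamma^{-3/2}.$$

**Verification of (7).** Let $\theta$ be a jump with $A(\theta)>0$. It is the left end of a cell, so $A(\theta)=f(\theta)$. On the left side of (7), keep only the terms with offsets $-j_0\le j\le1$, where $j_0=\lfloor\gamma^{-1/9}\rfloor$. The term with offset $j$ is at least $f(\theta+j-l_j)$, where the lag $l_j\ge0$ is at most the length of the relevant cell. In particular, $l_j\le H(\theta)+o(\gamma)$. At least one of the following holds:

- The round of $\theta$ and the next round are divided in the same way. Then $l_1=0$.
- The next round is fine. Then $l_1=o(\gamma)$.
- The round of $\theta$ is the last fine round of its block. Then $l_j=o(\gamma)$ for all $-j_0\le j\le0$.

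The weights $w_j=2^{j-2}$, for $j\le1$, satisfy

$$w_1=\sum_{j\le0}w_j=\frac12,\qquad\sum_jjw_j=0,\qquad\sum_jj^2w_j=2.$$

In all three cases, the retained terms thus have $\sum w_jl_j\le H(\theta)/2+o(\gamma)$. With $\psi$ and its derivatives evaluated at $y=\sqrt\gamma\,\theta$, Taylor expansion gives

$$f(\theta+j-l_j)=4\cdot2^\theta w_j\Big(\psi+\sqrt\gamma\,j\psi'+\tfrac12\gamma j^2\psi''-l_j\psi\ln2+O\big(\gamma^{3/2}(1+|j|^3)\big)\Big).$$

Omitting the offsets $j<-j_0$ changes the moments of the weights by $o(\gamma)$. As $\psi(y)>0$, the left side of (7) exceeds the right side by at least

$$2^\theta\gamma\Big(4\psi''+\psi-2\ln2\cdot\frac{H(\theta)}\gamma\,\psi-o(1)\Big),$$

uniformly in $\theta$. Finally, $4\psi''+\psi=\frac12-\eta$ identically, whereas

$$2\ln2\cdot\frac{H(\theta)}\gamma\,\psi=\frac{\sin^2(y/4)-\eta}{2(\sin^2(y/4)+2\eta)}\le\frac{1-\eta}{2+4\eta}<\frac12-\eta,$$

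because $\eta<1/4$. So (7) holds for small $\gamma$, and Lemma 9 proves (b). ∎
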